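\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbf{R}}
\newcommand{\tp}{^{\mathrm{T}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title{Exact Prescribed-Time Control Without a Timer: Minimal Controller Order and Cantor Sliding Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many integrators are needed to settle a controllable linear system at exactly a prescribed time, from every nonzero initial state and under every matched disturbance with a known positive bound. The controller is a locally bounded time-invariant state feedback. Its integrators start from zero, the closed-loop state must remain small when the initial state is small, and all Filippov solutions must settle on time. First, one integrator is shown to suffice for plants of any order. The design uses a relay that conserves the Cantor function of an amplitude of the state. Next, such fractal switching is shown to be unavoidable: with one integrator, the closure of the set of discontinuities meets every line of some open family in uncountably many points. Finally, a piecewise continuous controller with two integrators is constructed, so two is the minimal order in that class. This controller also resets itself at the prescribed time and makes the whole closed loop globally fixed-time stable.
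\end{abstract}

\section{Introduction}
A finite-time stable system reaches its equilibrium after a time that depends on where it starts \cite{Bhat00}. Fixed-time stability bounds this time uniformly \cite{Polyakov12}. Exact prescribed-time control asks that it equal a given number $T$ for every nonzero initial state. No static time-invariant feedback can do this, because the remaining time decreases along each trajectory \cite{Bhat00,PK23}. The controller must therefore have some way of knowing how much time has passed.

Most designs are given a timer. This is the case for time-varying high-gain feedback \cite{Song17,Xie26}, for its bounded-gain variants \cite{Orlov22}, and for periodic delayed feedback \cite{Zhou22}. Other designs store the initial state. The homogeneous feedback of \cite{PK23} has a gain that depends on $x(0)$. It is exact in the nominal case, and an upper bound on the settling time is obtained under small matched disturbances. Reference-tracking designs such as \cite{Becerra18} use both a timer and $x(0)$. Disturbances are a particular difficulty, since they can make the state arrive early as well as late. The recent criteria for exactness in \cite{Kuang26} exclude persistent disturbances for this reason.

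Ding and Zhou \cite{DZ26} found a mechanism that needs neither a timer nor a stored initial state. For the scalar integrator, their closed loop is, up to a scaling of $\eps$,
\begin{equation}
\dot x=-\frac{\omega}{\alpha}\,\eps\,\mathrm{sig}^{1-\alpha}(x),\quad \dot\eps=\omega|x|^{\alpha},\quad \eps(0)=0,\quad \omega=\frac{\pi}{2T},\label{shm}
\end{equation}
with $\alpha\in(0,1)$. The pair $(|x|^\alpha,\eps)$ performs a quarter period of simple harmonic motion (SHM), so $x$ vanishes exactly at $T$. A single integrator, which is at rest until the plant is displaced, measures the time. For a disturbed second-order plant, however, the design in \cite{DZ26} uses two integrators and a switch at a preset instant, so a timer is needed again. Some initial states also settle early.

This raises the question studied here. \emph{Can one integrator, started from zero, keep exact time for every initial state when the plant is disturbed?} For controllable linear plants with bounded matched disturbances, and in the sense of Definition \ref{def:iso} below, the answer depends on how irregular the feedback is allowed to be. The contributions are the following.
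\begin{enumerate}
\item One integrator suffices, for any number of states and inputs and any known disturbance bound (Theorem \ref{th:one}). The SHM of (\ref{shm}) is retained, with the power function replaced by the Cantor function. Without disturbances the controller is continuous.
\item If the disturbance bound is positive, however small, no piecewise continuous controller with one integrator is exact (Theorem \ref{th:nec}). Even a closed set made of countably many switching surfaces is not enough.
\item With two integrators a piecewise continuous controller exists (Theorem \ref{th:two}). Its own state returns to zero at $T$, so it can be used repeatedly, and the whole closed loop is globally fixed-time stable.
\end{enumerate}
The results concern Filippov solutions with exact state measurements. Both designs use weighted Gramians and implicitly defined parameters, which come from Korobov's controllability function method \cite{Korobov79,KS90,CKS15}.

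Section 2 states the problem. Section 3 develops the identity on which both designs rest. Sections 4 and 5 treat one and two integrators, and Section 6 concludes.

\section{Preliminary}
\subsection{Notation}
The Euclidean norm is $|\cdot|$. For real $r$, put $r_+=\max\{r,0\}$ and $\mathrm{sig}^\alpha(r)=|r|^\alpha\mathrm{sign}(r)$. For a vector $w$, put $\mathrm{Sgn}(w)=w/|w|$ if $w\neq0$, and $\mathrm{Sgn}(0)=0$. The symbols $\succ$ and $\succeq$ order symmetric matrices.

\subsection{Isochronous Controllers}
Throughout the paper the plant is
\begin{equation}
\dot x=Ax+B(u+d),\quad x(0)=x_0\in\R^n,\quad |d|\le\bar d,\label{plant}
\end{equation}
where $(A,B)$ is controllable and $\bar d\ge0$ is known. The prescribed time $T>0$ is fixed. A controller of order $m$ is
\begin{equation}
u=k(x,\eps),\quad \dot\eps=g(x,\eps),\quad \eps\in\R^m,\label{ctrl}
\end{equation}
with $k$ and $g$ Borel measurable and locally bounded. Write $z=(x,\eps)$ and $F(z)=(Ax+Bk(z),g(z))$. A \emph{solution} is a locally absolutely continuous function satisfying
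\begin{equation}
\dot z\in K[F](z)+\{(Bd,0):|d|\le\bar d\}\label{incl}
\end{equation}
almost everywhere (a.e.), where $K[F]$ is the Filippov regularization. This covers disturbances that depend on both time and state.

We use the following standard facts \cite[Chapter 2]{Filippov88}. Solutions exist locally, can be concatenated, and can be continued as long as they are bounded. A uniform limit of solutions is a solution. So is a uniform limit of solutions of $\dot z=F_j(z)$, where the $F_j$ are mollifications of $F$ with radii tending to zero.

\begin{definition}\label{def:iso}
The controller (\ref{ctrl}) is $T$-isochronous if there is a class $\mathcal K$ function $\gamma$ such that every maximal solution with $\eps(0)=0$ has the following properties:
\begin{enumerate}
\item[(i)] it exists on $[0,\infty)$ and $|z(t)|\le\gamma(|x_0|)$ for all $t\ge0$;
\item[(ii)] if $x_0\ne0$, its settling time $\inf\{t\ge0:x(t')=0,\ \forall t'\ge t\}$ equals $T$.
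\end{enumerate}
\end{definition}

Property (i) excludes a timer such as $\dot\eps=1$, since it forces $z\equiv0$ when $x_0=0$. The controller in (\ref{shm}) is $T$-isochronous for $\dot x=u$ and $\bar d=0$.

\begin{definition}\label{def:pc}
The controller (\ref{ctrl}) is piecewise continuous if $(k,g)$ is continuous outside a closed subset of $\R^{n+m}$ whose $(n+m-1)$-dimensional Hausdorff measure is $\sigma$-finite.
\end{definition}

Any closed set covered by countably many Lipschitz hypersurfaces qualifies. Thus the class includes the usual sliding mode controllers.

\subsection{Two Elementary Lemmas}
Let $G(r)=\mathrm e^{-Ar}BB\tp\mathrm e^{-A\tp r}$. The following small-time estimates are classical, and a proof is included for convenience.

\begin{lemma}\label{lem:gram}
There is $c>0$ such that, for all $\ell\in(0,T]$,
\[
\int_0^\ell G(r)\dd r\succeq c\,\ell BB\tp,\qquad \int_0^\ell G(r)\dd r\succeq c\,\ell^{2n-1}I.
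\]
\end{lemma}
\begin{proof}
Fix $w\in\R^n$. Each component $f$ of $r\mapsto B\tp\mathrm e^{-r\ell A\tp}w$ solves the scalar linear equation of order $n$ whose characteristic polynomial is that of $-\ell A$. For solutions of this equation, $\int_0^1f^2$ is a positive continuous function of $\ell\in[0,T]$ and of $(f(0),\dots,f^{(n-1)}(0))$ in the unit sphere. By compactness it has a positive lower bound $c_0$. Hence
\[
w\tp\Big(\int_0^\ell G(r)\dd r\Big)w\ge c_0\sum_{j=0}^{n-1}\ell^{2j+1}\big|B\tp(A\tp)^jw\big|^2 .
\]
The term $j=0$ gives the first estimate, and the Kalman rank condition gives the second.
\end{proof}

\begin{lemma}\label{lem:cross}
Let $f$ be continuous on $[t_1,t_2]$, with $f(t_1)<\lambda<f(t_2)$. Then there is $t\in(t_1,t_2)$ such that $f(t)=\lambda$ and $f$ is not nonincreasing on any neighborhood of $t$.
\end{lemma}
\begin{proof}
Take the last $t$ with $f(t)=\lambda$. Then $f>\lambda$ on $(t,t_2]$.
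\end{proof}

\section{Core Idea}
The plant state will be located on an ellipsoid with two parameters: a size $\xi$ and a remaining time $s$. A continuous feedback shrinks the ellipsoid according to $\dot\xi=-\xi/s$ and $\dot s=-1$. A relay then selects the side on which the disturbance is allowed to deviate from this motion.

\subsection{A Family of Shrinking Ellipsoids}
Let $0<\Xi\le\infty$, and let $\psi\in C^1([0,\Xi))$ satisfy $\psi(0)=0$ and $\psi'>0$ on $(0,\Xi)$. Define
\begin{equation}
X(\xi,s)=\int_0^s\psi\big(\xi(1-r/s)\big)G(r)\dd r,\quad 0<\xi<\Xi,\quad 0<s\le T.\label{X}
\end{equation}

\begin{lemma}\label{lem:X}
The matrix $X$ and its partial derivatives $X_\xi$ and $X_s$ are continuous and positive definite, and
\begin{equation}
\frac{\xi}{s}X_\xi+X_s+AX+XA\tp=\psi(\xi)BB\tp.\label{transport}
\end{equation}
\end{lemma}
\begin{proof}
With $\psi'$ evaluated at $\xi(1-r/s)$,
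\[
X_\xi=\int_0^s\Big(1-\frac rs\Big)\psi'\,G(r)\dd r,\qquad X_s=\int_0^s\frac{\xi r}{s^2}\,\psi'\,G(r)\dd r.
\]
The weights in these integrals and in (\ref{X}) are positive on $(0,s)$, so controllability gives positive definiteness. Also, $(\xi/s)X_\xi+X_s=(\xi/s)\int_0^s\psi'G\dd r$. Since $AG+GA\tp=-G'$, integration by parts gives $AX+XA\tp=\psi(\xi)BB\tp-(\xi/s)\int_0^s\psi'G\dd r$. Adding the two identities proves (\ref{transport}).
\end{proof}

\subsection{Analysis of a Two-Sided Relay}
In both designs, $\xi$ and $s$ are continuous functions of $z$ on $\{x\ne0\}$ that satisfy
\begin{equation}
x\tp X(\xi,s)^{-1}x=1.\label{ell}
\end{equation}
For $x\neq0$ the control is
\begin{equation}
u=u_0-\bar d\,\chi(z)\,\mathrm{Sgn}(B\tp y),\qquad u_0=-\tfrac12\psi(\xi)B\tp y,\qquad y=X(\xi,s)^{-1}x,\label{u}
\end{equation}
where $\chi$ is a Borel function with values in $\{-1,0,1\}$. For $x=0$ we set $u=u_0=0$. Lemma \ref{lem:gram} gives $X\succeq\frac12cs\,\psi(\xi/2)BB\tp$. Since $y\tp Xy=1$, it follows that
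\begin{equation}
|u_0|^2\le\frac{\psi(\xi)^2}{2cs\,\psi(\xi/2)}.\label{ubound}
\end{equation}

\begin{lemma}\label{lem:key}
Consider a solution under (\ref{u}), on a time interval where $x\ne0$ and where $\xi$ and $s$ are locally Lipschitz in $t$. Put $a_1=y\tp X_\xi y>0$ and $a_2=y\tp X_sy>0$. Then
\begin{equation}
\Delta\triangleq a_1\Big(\dot\xi+\frac\xi s\Big)+a_2(\dot s+1)\label{key}
\end{equation}
satisfies $|\Delta|\le4\bar d\,|B\tp y|$ a.e. Moreover, $\chi\Delta\le0$ for almost every $t$ such that $\chi$ is constant in a neighborhood of $z(t)$.
\end{lemma}
\begin{proof}
Almost everywhere, $\dot x=Ax+B(u_0+v+d)$, where $v$ lies in the Filippov set of the relay term and $|v|,|d|\le\bar d$. Differentiating (\ref{ell}) and using (\ref{transport}) gives
\begin{align*}
a_1\dot\xi+a_2\dot s=2y\tp\dot x&=y\tp\big(AX+XA\tp-\psi(\xi)BB\tp\big)y+2y\tp B(v+d)\\
&=-a_1\xi/s-a_2+2y\tp B(v+d).
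\end{align*}
Thus $\Delta=2y\tp B(v+d)$, which proves the bound. Suppose that $\chi$ is constantly $1$ or constantly $-1$ near $z(t)$. If $B\tp y=0$, then $\Delta=0$. Otherwise the relay term is continuous near $z(t)$, so $\chi y\tp Bv=-\bar d|B\tp y|$ and $\chi\Delta\le0$.
\end{proof}

\section{Exact Prescribed-Time Control with One Integrator}
\subsection{Design of a Cantor Sliding Mode Control Law}
System (\ref{shm}) keeps time because its amplitude is conserved. An ordinary sliding mode can hold an amplitude at a preassigned level, but here the level is set by $x_0$, which is not stored. The design below conserves only the Cantor function of the amplitude. This requires no knowledge of the level, and it is enough to keep time.

Let $h$ be the Cantor function on $[0,1]$, extended to $[0,\infty)$ by $h(3\kappa)=2h(\kappa)$. It is continuous, nondecreasing and unbounded, and it vanishes only at zero. Call its maximal open intervals of constancy \emph{gaps}. Every positive dyadic rational is the value of $h$ on a gap. Hence a whole gap lies between any two points at which $h$ takes different values. Let $\chi_{\mathrm c}$ equal $1$ on the open upper half of each gap, $-1$ on the open lower half, and $0$ elsewhere.

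Take $\psi(\xi)=\xi^2$ and write $\xi=\kappa s$. Then
\[
X=\kappa^2W(s),\qquad W(s)=\int_0^s(s-r)^2G(r)\dd r.
\]
Let $\omega=\pi/(2T)$. For $x\ne0$, define $\theta\in[0,T)$, $s$ and $\kappa$ by
\begin{equation}
s=T-\theta,\qquad \kappa=\sqrt{x\tp W(s)^{-1}x},\qquad h(\kappa)\sin(\omega\theta)=\eps_+.\label{theta}
\end{equation}
For fixed $x\neq0$, $\kappa$ increases to infinity as $\theta\uparrow T$. So $h(\kappa)\sin(\omega\theta)$ increases strictly and continuously from $0$ to $\infty$. Therefore (\ref{theta}) has a unique solution, which is continuous in $z$, and (\ref{ell}) holds. The controller is
\begin{equation}
\left\{
\begin{aligned}
u&=-\tfrac12s^2B\tp W(s)^{-1}x-\bar d\,\chi_{\mathrm c}(\kappa)\,\mathrm{Sgn}\big(B\tp W(s)^{-1}x\big),\\
\dot\eps&=\omega h(\kappa)\cos(\omega\theta),
\end{aligned}\right.\label{c1}
\end{equation}
with $u=0$ and $\dot\eps=0$ at $x=0$. The first line is (\ref{u}) with $\chi=\chi_{\mathrm c}(\kappa)$.

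\begin{theorem}\label{th:one}
Let $(A,B)$ be controllable, $\bar d\ge0$ and $T>0$. The first-order controller (\ref{c1}) is $T$-isochronous. Every solution with $\eps(0)=0$ and $x_0\ne0$ satisfies
\[
x(t)\ne0,\ \forall t\in[0,T),\qquad |u(t)|\le C|x_0|+\bar d,\ \forall t\ge0,
\]
where $C$ depends only on $A$, $B$ and $T$. If $\bar d=0$, the controller is continuous.
\end{theorem}
\begin{proof}
\textbf{Step 1: Continuity at $x=0$.} By (\ref{ubound}),
\begin{equation}
|u_0|^2\le2\kappa^2s/c.\label{u1}
\end{equation}
Let $(x_j,\eps_j)\to(0,\eps^*)$ with $x_j\ne0$, and pass to a subsequence on which $\theta_j\to\theta^*$. If $\theta^*<T$, then $\kappa_j\to0$, and (\ref{theta}) gives $\eps^*_+=0$. If $\theta^*=T$, then $h(\kappa_j)\to\eps^*_+$, so $\kappa_j$ is bounded while $s_j\to0$. In both cases,
\[
\kappa_j^2s_j\to0,\qquad h(\kappa_j)\cos(\omega\theta_j)\to0,\qquad h(\kappa_j)\to\eps^*_+ .
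\]
Thus $u_0$ and $g$ are continuous on $\R^{n+1}$. The controller is locally bounded, and it is continuous if $\bar d=0$. In addition, $H(z)=h(\kappa)$ extends continuously to $x=0$ by $H(0,\eps)=\eps_+$.

\textbf{Step 2: Conservation of $H$.} Take a solution with $\eps(0)=0$. Since $g\ge0$, $\eps$ is nonnegative and nondecreasing. On any interval where $x\ne0$ and $H$ is constant, we have $\eps=H\sin(\omega\theta)$ and $\dot\eps=\omega H\cos(\omega\theta)$, with $\omega\theta\in[0,\pi/2)$. On such an interval, therefore,
\begin{equation}
\dot\theta=1.\label{clock}
\end{equation}

Let $J$ be an interval on which $x\ne0$. Near any $t\in J$ at which $\kappa$ lies in a gap, $H$ is constant and (\ref{clock}) holds. Then $\kappa$ is locally Lipschitz by (\ref{theta}), and (\ref{key}) becomes $\Delta=a_1s\dot\kappa$. By Lemma \ref{lem:key}, $\kappa$ is locally nonincreasing while it lies in the upper half of a gap. It is locally nondecreasing while it lies in the lower half.

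Suppose that $H(z(t_1))<H(z(t_2))$ for some $t_1<t_2$ in $J$. A whole gap then lies between $\kappa(t_1)$ and $\kappa(t_2)$. Applying Lemma \ref{lem:cross} to a level in its upper half gives a contradiction. A decrease of $H$ is excluded in the same way, using $-\kappa$ and a lower half. Hence $H$ is constant on $J$, and (\ref{clock}) holds on all of $J$.

\textbf{Step 3: Arrival at $T$.} Let $x_0\ne0$ and $\kappa_0=(x_0\tp W(T)^{-1}x_0)^{1/2}$. As long as $x$ has not vanished, Step 2 gives $\theta=t$ and $h(\kappa)=h(\kappa_0)$. Since $h(3\kappa)=2h(\kappa)$,
\begin{equation}
\frac{\kappa_0}{3}<\sqrt{x\tp(t)W(T-t)^{-1}x(t)}<3\kappa_0,\qquad \eps(t)=h(\kappa_0)\sin(\omega t).\label{tube}
\end{equation}
So the solution can neither escape nor reach $x=0$ before $T$. As $W(0)=0$, we obtain $x(T)=0$.

\textbf{Step 4: Invariance of $x=0$.} Suppose that $x(t_1)=0$ and $x\ne0$ on $(t_1,t_2)$. By Step 2 and continuity, $H=\eps(t_1)$ on this interval. Then $\eps(t)=H\sin(\omega\theta)<\eps(t_1)$ there, although $\eps$ is nondecreasing. Hence $x$ never leaves zero, and $\eps$ is constant once $x=0$. This covers the case $x_0=0$ and proves property (ii). Property (i) and the bound on $u$ follow from (\ref{tube}), (\ref{u1}) and $W(T-t)\preceq W(T)$.
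\end{proof}

\begin{remark}
The pair $(h(\kappa)\cos(\omega\theta),\eps)$ performs an exact quarter period of SHM for every admissible disturbance. The disturbance can affect $x$, and it can move $\kappa$ within the closure of one gap, but it cannot affect the phase. Unlike the disturbed design in \cite{DZ26}, (\ref{c1}) has no preset switching instant and no exceptional initial states.
\end{remark}

\subsection{Necessity of Uncountably Many Switchings}
The relay in (\ref{c1}) switches in every neighborhood of a Cantor set of amplitudes. The next theorem shows that no first-order design avoids this kind of behavior. Lines parallel to a given vector are identified with points of its orthogonal complement.

\begin{theorem}\label{th:nec}
Let $\bar d>0$, and let (\ref{ctrl}) be a $T$-isochronous controller of order one that is continuous outside a closed set $S\subseteq\R^{n+1}$. For every nonzero $b$ in the range of $B$, there is a nonempty open set of lines parallel to $(b,0)$, each of which meets $S$ in uncountably many points. In particular, the controller is not piecewise continuous.
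\end{theorem}
\begin{proof}
Scale $b$ so that $b=Bd^*$ with $|d^*|\le\bar d$. Put $\hat b=(b,0)$ and $R=4|b|$. Let $L$ bound $F$ and the right-hand side of (\ref{incl}) on $\{|z|\le2R+1\}$. Choose $t_0\in(0,T)$ with $Lt_0<R/2$. A solution starting from $\{|x_0|\le R\}\times\{0\}$ then moves by less than $R/2$ during $[0,t_0]$. The same is true for the mollified fields $F_j$, with radii at most one.

\textbf{Step 1: The state determines the elapsed time.} Call a solution \emph{released} if $\eps(0)=0$ and $x_0\ne0$. Suppose that two released solutions satisfy $z_1(t_1)=z_2(t_2)$, with $t_1,t_2\in[0,T)$. Following $z_2$ up to this point and $z_1$ afterwards gives a released solution with settling time $t_2+T-t_1$. Hence $t_1=t_2$.

By (i) and (ii), a released solution does not reach $z=0$ before $T$. It does not return to a point $(x,0)$ with $x\neq0$ before $T$ either, since a released solution starts from that point. Therefore
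\begin{equation}
\eps(t)\ne0,\quad\forall t\in(0,T).\label{nz}
\end{equation}

Let $E$ be the set of points visited during $[0,t_0]$ by released solutions with $|x_0|\le R$. Let $\tau:E\to[0,t_0]$ be the time of the visit, which is unique. The Arzel\`a--Ascoli theorem and the closedness of the set of solutions give
\begin{equation}
z_j\in E,\quad z_j\to z\ne0\quad\Longrightarrow\quad z\in E,\quad\tau(z_j)\to\tau(z).\label{cont}
\end{equation}
Here a limiting solution has $x_0\ne0$, since otherwise it would vanish by (i). Consequently, $M=\tau^{-1}(t_0)\cup\{0\}$ is compact. By (\ref{nz}), it meets $\{\eps=0\}$ only at the origin.

\textbf{Step 2: An open subset of $E$.} Let $D=\{(x,\eps):|x|<R/2\}$ and $Q=[0,t_0]\times\{|x_0|\le R\}$. Let $\Gamma$ be the union of the faces $t=t_0$ and $|x_0|=R$ of $Q$. For $j\ge1$, let $\Psi_j(t,x_0)$ be the solution of $\dot z=F_j(z)$ starting from $(x_0,0)$. The image of the face $|x_0|=R$ lies outside $D$, and the images of the face $t=t_0$ accumulate only on $M$ as $j\to\infty$. Hence
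\begin{equation}
\text{each compact subset of }D\setminus M\text{ misses }\Psi_j(\Gamma)\text{ for large }j.\label{miss}
\end{equation}

Choose $\eta\in(0,t_0)$ so that the segment $I$ joining $z^\pm=(b,\pm\eta)$ misses $M$. The map $\Psi_0(t,x_0)=(x_0,t)$ agrees with $\Psi_j$ on the face $t=0$. So the difference of their boundary cycles is supported in $\Psi_j(\Gamma)\cup\Psi_0(\Gamma)$. For large $j$ this set misses $I$, and the difference has the same winding number about $z^+$ and $z^-$. The Brouwer degree of $\Psi_0$ is $\pm1$ at $z^+$ and $0$ at $z^-$. Thus the degree of $\Psi_j$ is nonzero at one of these points. After passing to a subsequence, and replacing $\eps$ by $-\eps$ if necessary, we may assume that it is nonzero at $z^+$.

Let $U$ be the connected component of the open set $(D\cap\{\eps>0\})\setminus M$ that contains $z^+$. Any $z\in U$ is joined to $z^+$ by a path in $U$. By (\ref{miss}), this path misses $\Psi_j(\partial Q)$ for large $j$. The degree at $z$ is then nonzero, so $z\in\Psi_j(Q)$. Letting $j\to\infty$ gives $z\in E$. Hence $U\subseteq E$, and $\tau<t_0$ on $U$.

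\textbf{Step 3: $U$ contains points arbitrarily near the origin with $\tau=t_0/2$.} Take $\lambda\in(0,1)$ with $\gamma(2\lambda|b|)<R/2$. The segment from $(\lambda b,0)$ to $(b,0)$ misses $M$, and so does $I$. Thus $(\lambda b,\eta')\in U$ for all small $\eta'>0$. By (\ref{cont}), $\tau(\lambda b,\eta')\to0$ as $\eta'\downarrow0$. For small $\eta'$, this point is therefore reached at some time $t'<t_0/2$ by a released solution with $|x_0|\le2\lambda|b|$.

On $[t',t_0/2]$, this solution has $\eps>0$ by (\ref{nz}). It stays in $D$ by (i), and it misses $M$. So it stays in $U$. At time $t_0/2$ its norm is at most $\gamma(2\lambda|b|)$, which tends to zero with $\lambda$.

\textbf{Step 4: On $U\setminus S$, $\tau$ is locally constant in the direction $\hat b$.} Let $N\subseteq U\setminus S$ be a closed ball. The field $F$ is uniformly continuous on $N$, and $\max_N\tau<t_0$. Take $w$ in a smaller concentric ball and a small $\ell>0$. Follow a solution of $\dot z=F(z)+\hat b$ from $w$ for time $\ell$, reaching $w_1$. Then follow a solution of $\dot z=F(z)$ backward from $w_1$ for time $\ell$, reaching $w_2$. These arcs exist by Peano's theorem and lie in $N$.

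Read forward in time, both arcs solve (\ref{incl}) and start in $E$. Hence
\[
\tau(w)+\ell=\tau(w_1)=\tau(w_2)+\ell,\qquad w_2=w+\ell\hat b+o(\ell),
\]
with the error uniform in $w$. Repeat the construction $j$ times with $\ell=\lambda/j$, and let $j\to\infty$. By (\ref{cont}), $\tau(w+\lambda\hat b)=\tau(w)$ for all $w$ near the center of $N$ and all small $\lambda>0$.

\textbf{Step 5: Conclusion.} Suppose that the lines parallel to $\hat b$ that meet $S$ in an at most countable set are dense. By Step 3, there are points $z_j\in U$ on such lines with $z_j\to0$ and $\tau(z_j)>t_0/4$.

Let $[0,\lambda_j)$ be the maximal interval on which $z_j+\lambda\hat b\in U$. On it, $\tau(z_j+\lambda\hat b)$ is continuous, and it is locally constant outside a countable set. It thus takes countably many values, so it is constant. If $j$ is large and $\lambda_j\le1$, the point $z_j+\lambda_j\hat b$ lies in $\partial U\cap D\cap\{\eps>0\}$, hence in $M\setminus\{0\}$. There $\tau=t_0>\tau(z_j)$, which contradicts (\ref{cont}). So for large $j$,
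\[
\tau(z_j+\hat b)=\tau(z_j)>t_0/4 .
\]
But $z_j+\hat b\to(b,0)$, where $\tau=0$. This again contradicts (\ref{cont}), and the first assertion follows.

By Eilenberg's inequality \cite[2.10.25]{Federer69}, a subset of $\R^{n+1}$ with finite $n$-dimensional Hausdorff measure meets almost every line of a given direction in finitely many points. A set of $\sigma$-finite measure therefore meets almost every such line in an at most countable set. Hence the measure of $S$ is not $\sigma$-finite.
\end{proof}

\begin{remark}
The proof does not use the linearity of the plant. It applies to any locally bounded Borel field $F$ with an additive disturbance as in (\ref{incl}). In particular, no piecewise continuous modification of (\ref{shm}) of the same order is isochronous for $\dot x=u+d$ with $\bar d>0$.
\end{remark}

\begin{remark}
Steps 4 and 5 explain why the Cantor function appears in (\ref{c1}). Along the disturbance direction, the elapsed time is continuous, it is locally constant away from the switching set, and yet it cannot be constant on all lines. On some lines it must be a devil's staircase.
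\end{remark}

\subsection{An Explicit Example}
The disturbed plant of \cite{DZ26} reduces, after its known nonlinearities are cancelled, to $\dot x_1=x_2$, $\dot x_2=u+d$. Here
\[
W(s)=\begin{bmatrix}s^5/30&-s^4/12\\-s^4/12&s^3/3\end{bmatrix},\qquad
\kappa^2=\frac{80x_1^2}{s^5}+\frac{40x_1x_2}{s^4}+\frac{8x_2^2}{s^3}.
\]
For $x\neq0$, the parameter $s\in(0,T]$ is the unique root of $h(\kappa)\cos(\omega s)=\eps_+$, and (\ref{c1}) reads
\[
u=-\frac{10x_1}{s^2}-\frac{4x_2}{s}-\bar d\,\chi_{\mathrm c}(\kappa)\,\mathrm{sign}(5x_1+2sx_2),\qquad \dot\eps=\omega h(\kappa)\sin(\omega s).
\]
With $\eps(0)=0$, every solution from every $x_0\neq0$ reaches $x=0$ for the first time at $T$ and remains there.

\section{Exact Prescribed-Time Control with Two Integrators}
\subsection{Design of a Self-Resetting Sliding Mode Control Law}
With a second integrator, a single sliding surface can contain all the initial points $(x_0,0)$. This follows the idea of integral sliding modes \cite{Utkin96}, without an integrator initialized from $x_0$. The design also returns the controller state to zero.

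Take $\Xi=T$ and $\psi(\xi)=\xi^2(T-\xi)^{-2n}$ in (\ref{X}). Suppose that $T/2<\xi\le s\le T$ and $\xi<T$. Restricting the integral in (\ref{X}) to $[0,T-\xi]$ and applying Lemma \ref{lem:gram} gives
\begin{equation}
X(\xi,s)\succeq c\,\psi(2\xi-T)(T-\xi)^{2n-1}I=\frac{c\,(2\xi-T)^2}{4^n(T-\xi)}I.\label{blow}
\end{equation}

Write $\eps=(p,q)$. For $x\ne0$, define $\xi\in(0,T)$ and $s\in[\xi,T]$ by (\ref{ell}) together with
\begin{equation}
s=\max\{\xi,\ T-p_+/\xi^2\}.\label{s}
\end{equation}
The right-hand side of (\ref{s}) is locally Lipschitz, and it is nondecreasing in $\xi$. By Lemma \ref{lem:X}, $x\tp X^{-1}x$ then decreases in $\xi$ at a rate that is locally bounded away from zero. It tends to $\infty$ as $\xi\downarrow0$ and, by (\ref{blow}), to $0$ as $\xi\uparrow T$. So $\xi$ and $s$ are unique, and they are locally Lipschitz functions of $(x,p)$ on $\{x\ne0\}$. Since $X(\xi,\xi)\preceq X\preceq X(\xi,T)$, we have, uniformly in $p$,
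\[
\xi\to0\iff x\to0,\qquad \xi\to T\iff|x|\to\infty .
\]

Put
\[
\theta=T-s,\qquad\zeta=p-\theta\xi^2,\qquad\sigma=p\xi^2-q.
\]
Let $\varphi(r)=(\pi/T)\big(\mathrm{sig}^{1/2}(r)+\mathrm{sig}^{3/2}(r)\big)$. This is a standard fixed-time nonlinearity \cite{Polyakov12}, normalized so that $\int_0^\infty\mathrm dr/\varphi(r)=T$. The controller is
\begin{equation}
\left\{
\begin{aligned}
u&=-\tfrac12\psi(\xi)B\tp y-\bar d\,\mathrm{sign}(\sigma)\,\mathrm{Sgn}(B\tp y),\\
\dot p&=g_1\triangleq\xi^2-2\theta\xi^2/s-\varphi(\zeta),\\
\dot q&=g_1\xi^2-2p\xi^2/s+\varphi(\sigma).
\end{aligned}\right.\label{c2}
\end{equation}
At $x=0$, we set $u=0$ and $\xi=0$, and every term containing the factor $\xi^2$ is taken to be zero.

\begin{theorem}\label{th:two}
Let $(A,B)$ be controllable, $\bar d\ge0$ and $T>0$. The second-order controller (\ref{c2}) is piecewise continuous and $T$-isochronous. Furthermore:
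\begin{enumerate}
\item[(a)] every solution with $\eps(0)=0$ and $x_0\ne0$ has $x(t)\ne0$ for $t\in[0,T)$, and $(x(t),\eps(t))=0$ for $t\ge T$;
\item[(b)] the origin of $\R^{n+2}$ is Lyapunov stable, and every solution, from any initial point of $\R^{n+2}$, vanishes for $t\ge4T$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Step 1: Regularity.} Since $s\ge\xi$, we have $\xi^2/s\le\xi$, and (\ref{ubound}) gives $|u_0|^2=O(\xi)$ as $\xi\to0$. Hence $u_0$, $\zeta$, $\sigma$ and $g$ are continuous on $\R^{n+2}$. In particular, $p$ and $q$ are $C^1$ along solutions.

The controller is continuous outside the closed set
\[
\{x=0\}\cup\{x\ne0,\ \sigma=0\}\cup\{x\ne0,\ B\tp y=0\}.
\]
The first part is a plane, and the second is the locally Lipschitz graph $q=p\xi^2$. The third is parametrized by $(w,\xi,p,q)$ through $x=Xw/\sqrt{w\tp Xw}$, where $w$ is a unit vector in $\ker B\tp$. It is thus either empty or a locally Lipschitz image of a manifold of dimension at most $n+1$. So the controller is piecewise continuous.

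\textbf{Step 2: The dynamics on $\{x\ne0\}$.} Put $\delta=\dot\xi+\xi/s$. From (\ref{c2}), a.e.,
\begin{equation}
\dot\zeta=\xi^2(\dot s+1)-2\theta\xi\delta-\varphi(\zeta),\qquad \dot\sigma=2p\xi\delta-\varphi(\sigma).\label{zs}
\end{equation}
If $p\ge0$, then $\zeta=(p-(T-\xi)\xi^2)_+$ by (\ref{s}). Where $\zeta>0$, we have $s=\xi$, and so $\dot s+1=\delta$. At almost every time with $\zeta=0$, we have $\dot\zeta=0$, and so $\dot s+1=2\theta\delta/\xi$. Combining these with (\ref{key}) gives, a.e. on $\{p\ge0\}$,
\begin{equation}
\dot s+1=\mu\delta,\qquad(a_1+\mu a_2)\delta=\Delta,\qquad\text{for some }\mu=\mu(t)\ge0.\label{sign}
\end{equation}
Where $p<0$, we have $s=T$, and so $a_1\delta+a_2=\Delta$. In all cases $\delta\le|\Delta|/a_1$.

\textbf{Step 3: Boundedness.} The inequality $r\psi'(r)\ge2\psi(r)$ gives $X_\xi\succeq(2/\xi)X$, so $a_1\ge2/T$. By Lemma \ref{lem:key},
\[
\dot\xi\le-\xi/T+2T\bar d\,|B\tp y| .
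\]
Since $y\tp Xy=1$, (\ref{blow}) shows that $y\to0$ uniformly as $\xi\uparrow T$. Thus there is $\xi^*<T$ such that $\dot\xi<0$ a.e. on $\{\xi\ge\xi^*\}$. Hence $\xi(t)\le\max\{\xi(0),\xi^*\}$, and $x$ is bounded.

The equation for $p$ has the form $\dot p=O(1)-\varphi(p+O(1))$, so $p$ is bounded. The equation for $q$ then has the same form. Therefore all solutions exist on $[0,\infty)$, and they are uniformly bounded for bounded sets of initial points.

When $p<0$, $\dot p=\xi^2+\varphi(|p|)$. So $p$ becomes nonnegative by time $T$, and once nonnegative it remains so.

\textbf{Step 4: The sliding variable.} Consider an interval $[t_1,t_2]$ on which $p\ge0$ and $\sigma>0$. Put
\[
f(t)=\sigma(t)+\int_{t_1}^t\varphi(\sigma(r))\dd r .
\]
Near any time with $x\ne0$, Lemma \ref{lem:key} and (\ref{sign}) give $\delta\le0$ a.e. By (\ref{zs}), $f$ is nonincreasing there.

Let $Z$ be the set of times in $[t_1,t_2]$ with $x=0$. On $Z$, $f$ agrees with the $C^1$ function $f_0(t)=-q(t)+\int_{t_1}^t\varphi(\sigma(r))\dd r$, and $\dot f_0=0$ on $Z$ by (\ref{c2}). The critical values of a $C^1$ function of one variable form a null set, so $f(Z)$ is null. If $f$ increased between two times, Lemma \ref{lem:cross} at a level outside $f(Z)$ would give a contradiction. Hence $f$ is nonincreasing on the whole interval. When $\sigma<0$, the same argument applies to $-f$.

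So, once $p\ge0$, $|\sigma|$ is nonincreasing and satisfies $\mathrm d|\sigma|/\mathrm dt\le-\varphi(|\sigma|)$ a.e. while it is nonzero. It vanishes within a further time $T$ and then stays zero.

\textbf{Step 5: The sliding motion.} Suppose that $p(t_1)\ge0$ and $\sigma(t_1)=0$, so that both relations hold for all $t\ge t_1$. At a time $t>t_1$ with $x\ne0$, we must have $p>0$. Indeed, $p=0$ would give $\dot p=\xi^2>0$, which is impossible at an interior minimum of $p$. Then (\ref{zs}) gives $\delta=0$, and (\ref{sign}) gives
\[
\dot\xi=-\xi/s,\qquad\dot s=-1,
\]
a.e. where $x\ne0$. In particular, $\xi$ decreases wherever it is positive, so it cannot leave zero. If $\xi(t_1)>0$, then
\begin{equation}
s(t)=s(t_1)-(t-t_1),\qquad \xi(t)=\xi(t_1)\frac{s(t)}{s(t_1)},\qquad t_1\le t<t_1+s(t_1).\label{slide}
\end{equation}
Thus $x$ first vanishes at $t_1+s(t_1)\le t_1+T$ and stays zero. After that, $q=0$ and $\dot p=-\varphi(p)$, so $p$ vanishes within a further time $T$. Together with Steps 3 and 4, this shows that every solution vanishes for $t\ge4T$. Taking $t_1=0$ also shows that the only solution from the origin is zero.

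\textbf{Step 6: Exactness and stability.} Let $\eps(0)=0$ and $x_0\ne0$. Then $p(0)=\sigma(0)=0$ and $s(0)=T$. By (\ref{slide}), on $[0,T)$,
\[
0<\xi(t)=\xi(0)(1-t/T)<T-t=s(t).
\]
Equation (\ref{s}) now gives $p=t\xi^2$, and $\sigma=0$ gives $q=t\xi^4$. Hence $z(T)=0$, which proves (a) and property (ii).

Finally, take solutions $z_j$ with $z_j(0)\to0$. By Step 3, every subsequence has a further subsequence that converges uniformly on $[0,4T]$ to a solution from the origin, that is, to zero. All $z_j$ vanish after $4T$, so $\sup_{t\ge0}|z_j(t)|\to0$. This completes (b). Combined with the uniform bounds of Step 3, it also gives property (i).
\end{proof}

\begin{remark}
Suppose that the closed loop starts at rest and that $x$ is displaced impulsively at unknown instants at least $T$ apart. By (a), controller (\ref{c2}) removes each displacement exactly $T$ after it occurs. Controllers (\ref{shm}) and (\ref{c1}) end with $\eps\neq0$, so their guarantees apply again only after an external reset. For instance, (\ref{shm}) conserves $|x|^{2\alpha}+\eps^2$. Without a reset, it removes the $j$-th of a series of equal displacements in time $(2T/\pi)\arctan(1/\sqrt{j-1})$ for $j\ge2$.
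\end{remark}

\subsection{The Minimal Order}
\begin{corollary}
Let $(A,B)$ be controllable and $T>0$.
\begin{enumerate}
\item If $\bar d=0$, the minimal order of a $T$-isochronous controller for (\ref{plant}) is one, and a continuous controller attains it.
\item If $\bar d>0$, the minimal order is one among locally bounded Borel controllers, and two among piecewise continuous ones.
\end{enumerate}
\end{corollary}
\begin{proof}
Order zero is impossible: for $x_0\ne0$ and small $t>0$, the point $x(t)$ would be a nonzero initial state with settling time $T-t$. The rest follows from Theorems \ref{th:one}--\ref{th:two}.
\end{proof}

\section{Conclusion}
For controllable linear systems with bounded matched disturbances, one zero-initialized integrator can keep exact time for all nonzero initial states. When the disturbance bound is positive, it can do so only through a switching set that meets an open family of lines in uncountably many points. A second integrator removes this requirement and gives a self-resetting, globally fixed-time stable closed loop. Neither number depends on the order of the plant. The first-order design identifies the limit of what is possible and is not proposed for implementation. Two questions are left open: how measurement noise affects the arrival time, and whether a first-order controller can also reset itself under disturbances.

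\end{document}
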